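# Steepest Edge and Greatest Improvement Are Not Polynomial for Deterministic Markov Decision Processes: The Limits of Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the simplex method can take exponentially many iterations on deterministic discounted Markov decision processes (MDPs) under the steepest-edge rule and under the greatest-improvement rule. Both constructions have a constant number of actions per state. The first applies to all symmetric norms at once. The second extends to every rule that multiplies the reduced cost by a fixed power $\theta\in(0,1]$ of the step length, whereas $\theta=0$ gives Dantzig's rule, which is strongly polynomial. Zhong and Ye recently separated Howard's policy iteration from Dantzig's rule and interpreted the gap as a price of decentralization. Our results show that an exponential gap also arises among fully coordinated rules that re-evaluate the policy after every switch.

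**Keywords.** deterministic Markov decision processes; simplex method; steepest edge; greatest improvement.

## 1 Introduction

A discounted MDP can be written as a linear program whose vertices are the policies. A simplex pivot changes the action at one state, so every pivot rule defines a form of policy iteration. Three greedy rules are classical. Dantzig's rule maximizes the reduced cost, greatest improvement maximizes the increase of the objective, and steepest edge maximizes that increase per unit of distance traveled.

For a fixed discount, all three rules are strongly polynomial (Ye, 2011; Kitahara and Mizuno, 2013; Tano et al., 2019). On deterministic MDPs, Dantzig's rule is strongly polynomial even when the discount is part of the input (Post and Ye, 2015; Hansen et al., 2014). Zhong and Ye (2026) showed that Howard's policy iteration is exponential on this class. They call the gap a price of algorithmic anarchy: Howard's rule lets the states act independently, while Dantzig's rule compares all states, switches one, and re-evaluates. Qiao et al. (2026) have since shown that suitably coordinated simultaneous switches preserve strong polynomiality.

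Steepest edge and greatest improvement are coordinated in the same sense as Dantzig's rule, and they use more information about each switch. This raises the question of whether the polynomial bound extends to them.

Existing lower bounds do not answer it. Jeroslow (1973), Goldfarb and Sit (1979), and Black (2024) treat general linear programs, the last for arbitrary norms. The closest results show that greatest improvement is exponential on stochastic MDPs (Disser and Mosis, 2023) and on deterministic two-player games (Qiao and Yao, 2026). Both constructions also defeat Dantzig's rule, which is impossible on deterministic MDPs. We know of no earlier superpolynomial bound for steepest edge or greatest improvement on deterministic MDPs.

**Our contributions.** Let $N$ be the number of states.

- **Exponential lower bound for steepest edge.** One family with at most ten actions per state forces $\exp(\Omega(N))$ iterations for every symmetric norm, including every $\ell_p$ norm (Theorem 1).
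- **Exponential lower bound for greatest improvement.** Two actions per state suffice to force $\exp(\Omega(N))$ iterations. The same holds when the step length enters the score with any fixed exponent $\theta\in(0,1]$ (Theorem 2).
- **Slow progress.** In both families, exponentially many iterations pass before any state halves its optimality gap, in discounted value or in average reward (Corollary 6).

Thus Dantzig's rule is the only one of the three classical greedy rules that is polynomial on deterministic MDPs. The order of the exponent is optimal, since our instances have only $\exp(O(N))$ policies.

*Table 1. Iteration bounds on deterministic MDPs with arbitrary discount.*

| Rule | States switched | Iterations |
|---|---|---|
| Howard | all improvable | $\exp(\Omega(N))$ (Zhong and Ye, 2026) |
| Dantzig | one | strongly polynomial (Post and Ye, 2015) |
| Steepest edge | one | $\exp(\Omega(N))$ (Theorem 1) |
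| Greatest improvement | one | $\exp(\Omega(N))$ (Theorem 2) |

From Zhong and Ye we take the idea of passing a counter between cycles of slowly increasing mean, connected by costly edges. The distinction between flux on paths and flux on cycles follows Post and Ye. Zhong and Ye time their counter by simultaneous updates, so each single-switch rule needs a different mechanism. For steepest edge, we keep every much better cycle divided among states that currently lead to different cycles. For greatest improvement, we use step lengths to force a prescribed order of switches.

## 2 Pivot rules and lower bounds

A deterministic MDP is a directed graph on $N$ states whose edges are the actions. Edge $e$ has reward $r(e)$, and the discount is $\gamma\in(0,1)$. A policy $\pi$ selects one outgoing edge at each state. Let $x_s^\pi$ be the vector whose coordinate $e$ is the sum of $\gamma^\tau$ over the times $\tau\ge0$ at which the trajectory from $s$ uses $e$. The value of $s$ is $V^\pi(s)=r\cdot x_s^\pi$. The vectors $x^\pi=\sum_sx_s^\pi$ are the vertices of the standard linear program

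$$\max\ r\cdot x\quad\text{subject to}\quad \sum_{e\text{ out of }s}x_e-\gamma\sum_{e\text{ into }s}x_e=1\ \ \forall s,\qquad x\ge0 .$$

A *switch* to an unused edge $e=(s,s')$ produces a policy $\pi'$. Its *advantage*, or reduced cost, is $A=r(e)+\gamma V^\pi(s')-V^\pi(s)$. Its *step length* $\lambda$ is coordinate $e$ of $x^{\pi'}$. The switch changes the objective by $A\lambda$ and is *improving* if $A>0$. Each rule performs an improving switch of maximum score, with ties broken arbitrarily.

- *Steepest edge.* The score is $r\cdot(x^{\pi'}-x^\pi)/\|x^{\pi'}-x^\pi\|$. The classical rule uses the Euclidean norm. We allow any *symmetric* norm, meaning one that is invariant under permutations and sign changes of the coordinates.
- *The $\theta$-rule.* The score is $A\lambda^\theta$. This is Dantzig's rule for $\theta=0$ and greatest improvement for $\theta=1$.

**Theorem 1.** *There are a constant $c$ and a family of deterministic MDPs, with $N$ states, at most ten actions per state, and a specified initial policy, such that steepest edge takes $\exp(\Omega(N))$ iterations for every symmetric norm and every $\gamma\in[1-2^{-cN},1)$.*

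**Theorem 2.** *Fix $\theta\in(0,1]$. There are a constant $c$ and a family of deterministic MDPs, with $N$ states, at most two actions per state, and a specified initial policy, such that the $\theta$-rule takes $\exp(\Omega(N))$ iterations for every $\gamma\in[1-2^{-cN},1)$.*

Both families can be constructed in polynomial time and have integer rewards of $O(N)$ bits. With $\gamma=1-2^{-cN}$, their encoding length is $O(N^2)$. Adding a constant to all rewards changes no score, so the rewards can be made nonnegative.

### 2.1 Switches and policy values

Put $\varepsilon=1-\gamma$. We call a quantity *bounded* if its magnitude is at most $2^{O(N)}$, and write $o(1)$ for a magnitude of at most $2^{O(N)}\varepsilon$. These estimates are uniform over policies, norms, and discounts close to one. Every strict comparison below has margin at least $2^{-O(N)}$, so it holds whenever $\varepsilon\le2^{-cN}$ with $c$ large enough.

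The *basin* of a cycle of $\pi$ is the set of states that reach it. Suppose that $s$ reaches a state $z$ on a cycle of mean reward $\mu$, along a simple path $P$ with undiscounted reward $r(P)$. Expanding the discounted sums gives

$$\varepsilon V^\pi(s)=\mu+o(1),\qquad V^\pi(s)=V^\pi(z)+r(P)-|P|\mu+o(1).\tag{1}$$

A switch $(s,s')$ is *closing* if $s'$ reaches $s$ under $\pi$, *crossing* if $s$ and $s'$ lie in different basins, and *internal* otherwise. An internal switch preserves all cycles and basins.

Let $\Delta=V^{\pi'}(s)-V^\pi(s)$. Let $\varphi(s)=\sum_u\gamma^{\tau(u)}$, where $u$ ranges over the states that reach $s$, including $s$ itself, and $\tau(u)$ is the first arrival time. A trajectory is unchanged until it reaches $s$, so $x^{\pi'}-x^\pi=\varphi(s)(x_s^{\pi'}-x_s^\pi)$. Hence

$$\text{steepest-edge score}=\frac{\Delta}{\|x_s^{\pi'}-x_s^\pi\|}.\tag{2}$$

An internal or crossing switch has $A=\Delta$ and $\lambda=\varphi(s)\in[1,N]$. A switch that closes a cycle $C$ of mean $\mu'$ in a basin of mean $\mu$ has

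$$A=(1-\gamma^{|C|})\Delta=|C|(\mu'-\mu)+o(1),\qquad \lambda=\frac{\varphi(s)}{1-\gamma^{|C|}}.\tag{3}$$

In particular, it is not improving if $\mu'<\mu$.

We say that an edge has *toll* $t$ when we assign it reward $-t$.

### 2.2 Encoding the counter

Both constructions use the standard carry-save counter, with one indicator for each possible content of each cell.

**Lemma 3.** *Let $d\ge5$, $q\in\{1,6\}$, and $\omega\ge2$ be integers, and put $m=4d+q$. There are subsets $X_0,\dots,X_{2^d}$ and $I_1,\dots,I_m$ of $\{1,\dots,m\}$, with $|I_k|\le5$, and integers $w_k\in[\omega,\omega+q2^d]$ such that*

$$X_{n+q}=\{k:I_k\cap X_n=\emptyset\}\qquad(0\le n\le2^d-q).\tag{4}$$

*Moreover, $R_n:=\sum_{k\in X_n}w_k$ equals $R_0+n$, and $\sum_kw_k\ge R_0+3\cdot2^d$.*

*Proof.* Take $d$ cells with contents $(\alpha_i,\beta_i)\in\{0,1\}^2$, for $0\le i<d$, and one cell with content $t\in\{0,\dots,q-1\}$. An update keeps $t$ and sets

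$$\alpha_i'=\alpha_i\oplus\beta_i,\qquad \beta_0'=1,\qquad\beta_i'=\alpha_{i-1}\beta_{i-1}\quad(i\ge1).$$

It increases $\sum_i2^i(\alpha_i+\beta_i)$ by one whenever this sum is below $2^d$.

The indices $k$ are the pairs consisting of a cell and a possible content. Let $X_n$ list the contents after $\lfloor n/q\rfloor$ updates, starting with $t=n\bmod q$ and all other entries zero. Give content $(\alpha,\beta)$ of cell $i$ weight $\omega+q2^i(\alpha+\beta)$, and give content $t$ weight $\omega+t$. Then $R_n=(d+1)\omega+n$ and $\sum_kw_k-R_0\ge4(2^d-1)$.

For content $(\alpha,\beta)$ of cell $i\ge1$, let $I_k$ consist of the two contents of cell $i$ whose parity differs from $\alpha$, and the at most three contents of cell $i-1$ whose product differs from $\beta$. For cell $0$, use only the first two if $\beta=1$, and all four contents of cell $0$ if $\beta=0$. For content $t$, use the other $q-1$ contents of its cell. These sets satisfy (4). ∎

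## 3 The lower bound for steepest edge

### 3.1 Formal construction

Set $m=4d+6$, $N=17(3m+2)$, and $\ell=2m+2$. Apply Lemma 3 with $q=6$ and $\omega=6N^2$.

**States.** There are 17 *rings*, indexed by $j$ modulo 17. Ring $j$ has a *root* $z_j$, a *blocker* $b_j$, and states $s_{j,k},u_{j,k},h_{j,k}$ for $1\le k\le m$. We write $s_{j,m+1}=z_j$ and omit $j$ when it is clear. The states $h_k$ are the *bits*. The states $z,s_k,u_k$ form the *frame*.

**Transitions.** The *ring edges* are

$$z\to b\to s_1,\qquad s_k\to u_k\to s_{k+1},\qquad s_k\to h_k\to s_{k+1}\qquad(1\le k\le m).$$

Each root also has a *link* $z_j\to s_{j-2,1}$. The remaining edges are the *exits* in Table 2. An exit from ring $j$ to ring $j+i$ has *offset* $i$.

**Rewards.** The edge $s_k\to h_k$ has reward $(2k+1)w_k$, and $h_k\to s_{k+1}$ has reward $-2kw_k$. All other ring edges and all links have reward zero. In this section, only exits count as having tolls. Let $W$ be the sum of the absolute rewards of all ring edges, so that $W\ge6N^3$. Put

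$$U=10NW,\qquad D=(3m+6)U,\qquad\langle i\rangle=D+iU .$$

*Table 2. Exits of ring $j$.*

| Source | Targets | Toll |
|---|---|---|
| $z_j$ | $z_{j+3},\ z_{j+6},\ z_{j+12}$ | $\langle0\rangle$ |
| $s_{j,k}$, $1\le k\le m+1$ | $z_{j+9}$ | $\langle3k\rangle$ |
| $b_j$ | $z_{j+8}$ | $\langle0\rangle+3$ |
| $b_j$ | $z_{j+13}$ | $\langle3m+5\rangle$ |
| $b_j$ | $z_{j+15}$ | $\langle3m+4\rangle$ |
| $h_{j,k}$ | $h_{j+11,i}$ for $i\in I_k$ | $\langle3k+1\rangle$ |
| $h_{j,k}$ | $z_{j+9}$ | $\langle3k+2\rangle$ |
| $h_{j,k}$ | $z_{j+2},\ z_{j+7},\ z_{j+16}$ | $\langle3k+3\rangle$ |

**Encoded cycles.** Let $C_n$ be the cycle of ring edges in ring $n$ that visits $h_k$ exactly when $k\in X_n$. It has length $\ell$ and mean $\mu_n=R_n/\ell$.

### 3.2 Counting under steepest edge

We describe the set $K_n$ that will become the basin of $C_n$, for $8\le n\le2^d-8$. The *age* of ring $j$ at time $n$ is $a=(n-j)\bmod17$. Its *content* is $X_{n-a}$ if $a\le8$, and $X_{n-a+17}$ if $a\ge9$. Bit $h_k$ is *open* if $k$ belongs to the content and *closed* otherwise.

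The set $K_n$ consists of the states listed in Table 3. The table also assigns each member a cost $c_n$ and divides $K_n$ into *stayers* $K_n^{\rm s}$ and *movers* $K_n^{\rm m}$.

*Table 3. Members of $K_n$.*

| States | Age | Cost $c_n$ | Type |
|---|---|---|---|
| frame and open bits | 0 | $0$ | stay |
| | 3, 6, 12 | $\langle0\rangle$ | stay |
| | 9 | $\langle3k\rangle$ at $s_k,u_{k-1}$; $\langle3k+2\rangle$ at $h_k$ | stay |
| | 15 | $0$ | move |
| blocker | 0 | $0$ | stay |
| | 3 | $\langle0\rangle$ | stay |
| | 6 | $\langle0\rangle+3$ | move |
| | 8 | $\langle0\rangle+3$ | stay |
| | 11 | $\langle3m+5\rangle$ | move |
| | 13 | $\langle3m+4\rangle$ | move |
| | 15 | $0$ | move |
| closed bit $h_k$ | 9 | $\langle3k+1\rangle$ | move |
| | 11 | $\langle3k+1\rangle$ | stay |
| | 14, 5 | $\langle3k+3\rangle$ | move |
| | 16, 2 | $\langle3k+3\rangle$ | stay |
| | 7 | $\langle3k+2\rangle$ | move |

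The successive ages at which a state is a member are

$$\begin{aligned}\text{frame and open bits:}&\quad9,12,15,0,3,6,9,\\ \text{closed bits:}&\quad9,11,14,16,2,5,7,9,\\ \text{blocker:}&\quad0,3,6,8,11,13,15,0.\end{aligned}$$

The content changes only on reaching age 9, where all bits are members. Thus a stayer of $K_n$ next belongs to $K_{n+3}$, and a mover next belongs to $K_{n+2}$. It follows that $K_{n-1}^{\rm s},K_n,K_{n+1}$ partition the states and that

$$K_{n+2}=K_{n-1}^{\rm s}\cup K_n^{\rm m}.\tag{5}$$

A policy is in *phase $n$* if its cycles are $C_{n-1},C_n,C_{n+1}$, with basins $K_{n-1}^{\rm s},K_n,K_{n+1}$, respectively. It is *regular* on $K_n$, or on $K_n^{\rm s}$, if the members of that set act as follows.

1. At ages $0,3,6,12,15$, all members use ring edges, except possibly the root and the blocker of age 6. State $s_k$ enters $h_k$ exactly when that bit is open. The root uses its ring edge at age 0, its link at age 15, and its exit to $z_n$ otherwise.
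2. Every remaining member, apart from the single-action states $u_k$, takes an exit of toll $c_n$ to a member of $K_n$. The target lies in ring $n$ for a stayer and in ring $n+2$ for a mover.

Table 2 provides all these exits. For closed bits of ages 9 and 11, an open target exists by (4). Under a regular policy, every member reaches $C_n$ and pays total toll $c_n$. The members that pass through $z_{n+2}$ are exactly the movers.

**Initial policy.** Choose any policy that is regular on $K_8^{\rm s}$, $K_9$, and $K_{10}$. It is in phase 9.

**Lemma 4 (Counting).** *Let $9\le n\le2^d-10$. From any policy in phase $n$, steepest edge reaches a policy in phase $n+1$. The only cycle created on the way is $C_{n+2}$.*

**Proof overview.** A switch that redirects a state from $C_i$ to $C_j$ has score approximately proportional to $j-i$, whatever tolls it saves. The run proceeds in three steps.

**Step 1.** Internal switches make the policy regular on each basin.

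**Step 2.** The rule closes $C_{n+2}$. Several other switches also have $j-i=2$, but their scores are smaller in the next-order term. The movers of $K_n$ follow the new cycle.

**Step 3.** Switches from $C_{n-1}$ to $C_{n+2}$ now have $j-i=3$. The oldest basin is therefore absorbed before any other basin changes.

Appendix A proves these statements.

### 3.3 Completing the proof of Theorem 1

By Lemma 4, the run creates at least $2^d-18$ cycles, and $N=\Theta(d)$. A bit has at most ten actions, and every other state has at most six. All rewards are integers of magnitude $2^{O(N)}$. The range of discounts follows from Section 2.1. ∎

## 4 The lower bound for greatest improvement

### 4.1 Formal construction

Apply Lemma 3 with $q=1$ and $\omega=2$, and put $w_0=2$. Fix an integer $\rho\ge\max\{4,1/\theta\}$ such that $(3/2)^\theta(1-2/\rho)>1+1/\rho$. Constants in this section may depend on $\theta$.

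**States and transitions.** There are two identical rings. We describe one and mark the states of the other with bars. A ring has a root $z$ and *stages* $k=0,\dots,m$. Stage $k$ has two *forks* $s_k,h_k$ and three directed paths called *branches*. The zero branch $\mathsf Z_k$ has six states. The one branch $\mathsf O_k$ and the penalty branch $\mathsf P_k$ have five each.

The root leads to $s_0$. Fork $s_k$ leads to $h_k$ or to the start of $\mathsf Z_k$. Fork $h_k$ leads to the start of $\mathsf O_k$ or of $\mathsf P_k$. The last state of each branch leads to $s_{k+1}$, where $s_{m+1}=z$. Every cycle of these *ring edges* has length $\ell=7(m+1)+1$.

An *instruction* consists of a branch and a test index. We use the following list:

1. $(\mathsf P_0,0)$;
2. for $k=1,\dots,m$: first $(\mathsf O_k,0)$, and then the pair $(\mathsf P_k,j),(\mathsf Z_k,j)$ for each $j\in I_k$;
3. $(\mathsf O_0,0)$.

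Number the instructions $1,\dots,L$, and let $j(i)$ be the test index of instruction $i$. No branch occurs more than five times, so we can assign each instruction its own state $v_i$ on its branch. Add a *gate* $g_i$ and an *exit* $v_i\to g_i$. The gate has a *home* edge to $z$ and an *away* edge to $\bar h_{j(i)}$. The root, also denoted $v_0$, has an exit to $\bar z$.

Finally, give every root, fork, and branch state a private *feeder*, which is a new state whose only edge leads to it. Every state has at most two actions, and $N=\Theta(d)$.

**Rewards.** The edge from $\mathsf O_k$ to $s_{k+1}$ has reward $w_k$. Put

$$W=2\sum_{k=0}^mw_k,\quad U=10NW,\quad\Lambda=(L+2)U,\quad E=2N\Lambda,\quad B_i=20NE\rho^{L+1-i}.$$

The edge from $\mathsf P_k$ to $s_{k+1}$ has toll $\Lambda$. The away edge of $g_i$ has toll $iU$. The exit of $v_i$ has toll $B_i$ for $0\le i\le L$. All other rewards are zero.

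**Encoding and initial policy.** A ring *holds* $X_n$ if its forks choose $s_k\to h_k\to\mathsf O_k$ for $k\in X_n\cup\{0\}$, and choose $s_k\to\mathsf Z_k$ and $h_k\to\mathsf P_k$ for all other $k$. If it uses no exit, it then contains a cycle of total reward $R_n+2$. A policy *starts round $n$* if:

- one ring, called *live*, holds $X_n$ and uses no exit;
- the other ring, called *working*, holds $X_{n-1}$, uses only the exit at its root, and has all its gates at home.

The initial policy is any policy that starts round 1.

### 4.2 Counting under the $\theta$-rule

**Lemma 5 (Counting).** *Let $1\le n<2^d$. From a policy that starts round $n$, the $\theta$-rule reaches a policy that starts round $n+1$, with the roles of the rings exchanged. It creates exactly one cycle on the way.*

**Proof overview.** Call instruction $i$ *active* if $j(i)\in X_n\cup\{0\}$. The working gates of active instructions switch away in order. Each offers a cheaper exit, which draws the forks toward the branch named by its instruction. The previous exit is then abandoned. By (4), these operations write $X_{n+1}$ into the working ring.

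The penalty in stage 0 prevents a better cycle from closing before the last instruction. After that instruction, the closing switch has advantage only about one, but its step length makes it the rule's choice. Appendix B gives the proof.

### 4.3 Completing the proof of Theorem 2

Lemma 5 gives at least $2^d-1$ iterations, and $N=\Theta(d)$. Since $L=O(d)$ and $\rho$ is constant, every reward has $O(N)$ bits. The range of discounts again follows from Section 2.1. ∎

## 5 Halving the initial optimality gap

Let $J^\pi(s)$ be the mean reward of the cycle reached from $s$. A star denotes an optimal value, and $\pi_t$ is the policy after $t$ iterations.

**Corollary 6.** *In both families, for the first $\exp(\Omega(N))$ iterations, every state $s$ satisfies*

$$J^\star(s)-J^{\pi_t}(s)\ge\tfrac23\bigl(J^\star(s)-J^{\pi_0}(s)\bigr),\qquad V^\star(s)-V^{\pi_t}(s)>\tfrac12\bigl(V^\star(s)-V^{\pi_0}(s)\bigr).$$

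*Proof.* Let $\mu$ be the mean of the cycle encoding $X_0$. Every policy cycle during the iterations covered by Lemmas 4 and 5 has mean in $[\mu,\mu+2^d/\ell]$. Every state can reach a ring cycle that collects all the weights $w_k$. By Lemma 3, this cycle has mean at least $\mu+3\cdot2^d/\ell$. This proves the first inequality. The second follows from $\varepsilon V^\pi=J^\pi+o(1)$. ∎

The rewards do not depend on $\gamma$, and the theorems hold for all $\gamma$ close enough to one. The lower bounds therefore also apply when these rules are used to solve average-reward MDPs by letting the discount tend to one.

## 6 Conclusion

The exponential lower bound of Zhong and Ye for Howard's policy iteration has counterparts for steepest edge and greatest improvement. Comparing all states and re-evaluating after each switch is therefore not sufficient for polynomial convergence on deterministic MDPs. Dantzig's guarantee depends on ranking switches by the advantage itself. It is lost when the score is normalized by any symmetric norm of the edge direction, or multiplied by an arbitrarily small fixed positive power of the step length.

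## Appendix A. Proof of Lemma 4

Scale the norm so that coordinate unit vectors have norm one. A symmetric norm is monotone in the absolute values of the coordinates, so it now lies between the $\ell_\infty$ and $\ell_1$ norms. Put $\Gamma=1/(1-\gamma^\ell)$. Let $\kappa\in[1,2\ell]$ be the norm of a vector with $2\ell$ ones and all other entries zero.

### A.1 Values, scores, and available cycles

Starting from the root, a visited bit $h_k$ contributes $w_k\bigl((2k+1)\gamma^{2k}-2k\gamma^{2k+1}\bigr)$ to the first lap. At $\gamma=1$, this polynomial has value $w_k$ and derivative zero. Hence every policy containing $C_n$ satisfies

$$V^\pi(z_n)=R_n\Gamma+o(1).\tag{6}$$

Suppose that $s$ reaches $C_i$. Then $x_s^\pi$ differs from $\Gamma\mathbf 1_{C_i}$ in at most $N$ coordinates, and by at most $N$ in each. The denominator in (2) is therefore at most $2N^2$ for an internal switch. If a switch redirects $s$ to a disjoint cycle $C_j$, the denominator is within $2N^2$ of $\Gamma\kappa$. By (1) and (6), such a switch has

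$$\text{score}=\frac{j-i}{\kappa}+o(1).\tag{7}$$

The frame belongs to $K_n$ at the ages $F=\{0,3,6,9,12,15\}$. A link leads from age $a$ to age $a+2$, so the only link inside $K_n$ leads from ring $n+2$ to ring $n$.

A cycle containing an exit has negative reward. Every other cycle inside $K_n$ lies in one ring and uses both its frame and its blocker, so that ring has age $0$, $3$, $6$, or $15$. The cycle is thus $C_n$, $C_{n-3}$, $C_{n-6}$, or $C_{n+2}$, possibly with some bits bypassed. Bypassing a bit loses at least $6N^2$. By (3), we obtain the following fact.

**Fact A.** *If the basin of $C_n$ is contained in $K_n$, every improving closing switch in it creates $C_{n+2}$ and has advantage $2+o(1)$.*

### A.2 Small internal scores force regularity

**Lemma 7.** *Suppose that the basin $\mathcal B$ of $C_n$ is $K_n$ or $K_n^{\rm s}$, and that all internal switches in it have score at most $5/(2\kappa)$. Then the policy is regular on $\mathcal B$.*

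*Proof.* By Section A.1, every edge inside $\mathcal B$ has advantage at most $5N^2$. Sum the advantages along a regular path from $s$ to $z_n$, and apply (1). Since $0<\mu_n\le W$, the actual path from $s$ pays total toll at most

$$c_n(s)+5N^3+2(N+1)W+o(1)<c_n(s)+U/2.\tag{8}$$

Thus the paths from members of ages 0 and 15 use no exit. In particular, $z_{n+2}$ uses its link if it belongs to $\mathcal B$.

Every other member needs an exit to reach $C_n$. It uses exactly one, because $2D\ge c_n(s)+U$. That exit must end in ring $n$ or $n+2$, so at age $a$ its offset is $a$ or $a+2$ modulo 17. Table 2 leaves the following possibilities.

- At ages 3 and 12, the only such exit is $z\to z_n$.
- At age 6, the exits are $z\to z_n$ and $b\to z_{n+2}$.
- At age 9, state $s_k$ has an exit of toll $\langle3k\rangle$, and $h_k$ has one of toll $\langle3k+2\rangle$. Bit $h_k$ has an exit of toll $\langle3k+1\rangle$ inside $K_n$ exactly when $I_k$ meets $X_{n+2}$. By (4), this means that it is closed. The blocker is absent, so following ring edges leads only to more expensive exits.
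- At the other ages, no ring edge lies inside $\mathcal B$. Only one offset is available, except for closed bits of age 7 and the blocker of age 13. In those two cases, offset $a+2$ is cheaper by $U$.

By (8), the exits are those of a regular policy, except possibly at age 6. At ages $0,3,6,12,15$, state $s_k$ must enter $h_k$ when that bit is open, since otherwise this edge has advantage $w_k+o(1)>5N^2$. It cannot enter a closed bit, which lies outside $\mathcal B$.

It remains to show that both the root and the blocker exit at age 6. If $\mathcal B=K_n^{\rm s}$, the blocker is absent and the root must exit. Otherwise at least one of them exits, and we exclude two cases.

*Only the blocker exits.* The root follows $z\to b\to z_{n+2}\to s_{n,1}$, with reward $-D-3$. After switching, it would follow $z\to z_n\to b_n\to s_{n,1}$, with reward $-D$. Both paths have three edges.

*Only the root exits.* The blocker goes around its ring and reaches $z_n$ in $\ell$ steps, with reward $R_{n-6}-D=R_n-D-6$. After switching to $z_{n+2}$, it would reach $z_n$ in $\ell$ steps, with reward $R_n-D-3$.

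In each case the switch is internal and has $\Delta=3+o(1)$. The two trajectories agree from time $\ell$ on, so the vector in (2) has at most $2\ell$ nonzero entries, each of magnitude at most one. The score is at least $(3+o(1))/\kappa$, a contradiction. ∎

### A.3 Edges from stayers

**Lemma 8.** *Let $e=(s,s')$ be an edge with $s\in K_n^{\rm s}$ and $s'\in K_{n+2}$. Unless $e$ is $z_{n-6}\to b_{n-6}$,*

$$\operatorname{toll}(e)+c_{n+2}(s')\ge c_n(s)+U.$$

*Proof.* Let $a$ be the age of the ring of $s$ at time $n$. The edge is not a link, since that would require $a,a+4\in F$ modulo 17.

Suppose that $e$ is a ring edge. Its target has age $a+2$ at time $n+2$. No stayer has $a+2\in F$, so $s'$ is a bit or a blocker and $s$ lies in the frame. Table 3 gives these cases.

- For $a\in\{0,3,12\}$, we have $c_n(s)\le\langle0\rangle$, and the target is a closed bit of cost $\langle3k+3\rangle$.
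- For $a=6$, the edge is the stated exception.
- For $a=9$, the costs at the two ends of $s_k\to h_k$ are $\langle3k\rangle$ and $\langle3k+1\rangle$. At the two ends of $z\to b$ they are $\langle3m+3\rangle$ and $\langle3m+5\rangle$.

Now suppose that $e$ is an exit. If $c_{n+2}(s')>0$, the left side is at least $2D\ge c_n(s)+U$. Otherwise $s'$ lies in ring $n+2$ or $n+4$, so the offset is $a+2$ or $a+4$.

Table 2 has no such offset for a staying frame state ($a\in\{0,3,6,9,12\}$), a staying blocker ($a\in\{0,3,8\}$), or a staying closed bit ($a\in\{11,16,2\}$). An open bit of age $0$, $3$, $6$, or $12$ has cost at most $\langle0\rangle$, and all its exits have toll at least $\langle4\rangle$. For an open bit $h_k$ of age 9, the only candidates are the exits to $h_{n+2,i}$ with $i\in I_k$. By (4), these indices are not in $X_{n+2}$, so the targets are not in $K_{n+2}$. ∎

### A.4 Completing the proof of Lemma 4

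**Step 1. Reach a regular policy.** Internal switches preserve phase $n$, and improving switches never repeat a policy. We therefore reach a policy in phase $n$ at which the rule either stops or selects a switch that is not internal. By (7) and Fact A, all switches at this policy have score at most $2/\kappa+o(1)$. Lemma 7 shows that the policy is regular on all three basins.

**Step 2. Close $C_{n+2}$.** The switch $z_{n+2}\to b_{n+2}$ closes $C_{n+2}$, so the rule does not stop. Before this switch, $z_{n+2}$ reaches $z_n$ in $\ell-1$ steps with reward $R_n$. Equations (1) and (6) give

$$\Delta=2\Gamma-\mu_n+o(1).$$

Let $\nu\ge\Gamma$ be the norm of a vector whose nonzero entries are two copies of $\Gamma(1,\gamma,\dots,\gamma^{\ell-1})$. The link is the only edge outside the two cycles that either trajectory uses. The denominator in (2) is thus at most $\nu+1$, and

$$\nu\cdot\text{score}\ge2\Gamma-\mu_n-2+o(1).\tag{9}$$

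The switch that closes $C_{n+3}$ has the same denominator, by symmetry of the norm. Its numerator is $2\Gamma-\mu_{n+1}+o(1)$, which is smaller by $1/\ell+o(1)$.

By (7), the only remaining competitors are crossing switches from $K_{n-1}^{\rm s}$ to $K_{n+1}$. For such a switch, the old and new trajectories share no edge. If both enter their cycles within $\tau$ steps, the denominator in (2) is at least $\gamma^\tau\nu$. Since $\Delta-2\Gamma$ is bounded,

$$\nu\cdot\text{score}\le\gamma^{-\tau}\Delta=\Delta+2\tau/\ell+o(1).\tag{10}$$

Apply Lemma 8 at time $n-1$. For a nonexceptional edge, (1) and (6) give $\Delta\le2\Gamma-U+3NW=2\Gamma-7NW$. With $\tau\le N$, the bound in (10) is smaller than that in (9).

For the exceptional edge, the old path is $z_{n-7}\to z_{n-1}$, with reward $-D$. The new path is $z_{n-7}\to b_{n-7}\to z_{n+1}$, with reward $-D-3$. Hence

$$\Delta=2\Gamma-3-2\mu_{n+1}+\mu_{n-1}+o(1)=2\Gamma-\mu_n-3-3/\ell+o(1).$$

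With $\tau=2$, the bound in (10) is $2\Gamma-\mu_n-3+1/\ell+o(1)$, again smaller than that in (9).

The rule therefore closes $C_{n+2}$. By regularity, the basin of the new cycle is $K_n^{\rm m}$.

**Step 3. Absorb the oldest basin.** By (5), the basins of $C_{n-1},C_n,C_{n+1},C_{n+2}$ now have the form

$$Y,\qquad K_n^{\rm s},\qquad K_{n+1},\qquad K_{n+2}\setminus Y,\qquad\text{with }Y\subseteq K_{n-1}^{\rm s}.$$

While they have this form, the exit $z_{n-1}\to z_{n+2}$ is improving and has score $3/\kappa+o(1)$. By (7) and Fact A, the selected switch is internal or crosses from $Y$ to the basin of $C_{n+2}$. Either kind preserves the displayed form, unless it changes an edge of $C_{n-1}$. This must eventually happen, and it transfers all remaining states of $Y$ to the basin of $C_{n+2}$. The resulting policy is in phase $n+1$. ∎

## Appendix B. Proof of Lemma 5

Unbarred states belong to the working ring. The *selected* branch of stage $k$ is the one to which the forks lead from $s_k$.

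Call a policy *quiet at $p$*, where $p$ is zero or the index of an active instruction, if:

- the live ring holds $X_n$ and uses no exit;
- $v_p$ is the only working state that uses its exit, and it is the root or lies on a selected branch;
- the working gates that are away are those of the active instructions up to $p$.

A policy that starts the round is quiet at 0. Let $i$ be the first active index after $p$. To *execute* instruction $i$ means to perform the following switches in order.

(a) Gate $g_i$ goes away.

(b) State $v_i$ takes its exit.

(c) The forks leading to the branch of $v_i$ turn toward it where necessary, $h_k$ before $s_k$.

(d) State $v_p$ returns to its ring edge.

The result is quiet at $i$. Consecutive active instructions name different branches, so $v_p$ and $v_i$ never share a branch. We show that the rule sends all live gates home and then executes the active instructions in order.

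### B.1 No cycle closes early

Consider a policy that is quiet at $p<L$, or that arises in the next execution before (d). Its only cycle is the live one, so there are no crossing switches.

A cycle that pays any toll has negative reward. Every toll-free cycle consists of ring edges of one ring. In the live ring, a switch can close such a cycle only by replacing $\mathsf O_k$ with $\mathsf Z_k$, which lowers the reward.

Suppose that a switch closes a toll-free cycle in the working ring. If $p=0$, the switch must be at the root. Otherwise it must be in the stage of $v_p$, whose selected branch contains an exit in use. Every other stage contributes its selected branch. That branch cannot contain an exit in use, so it was already selected before the execution began.

If $p\le1$, stages $1,\dots,m$ therefore still encode $X_{n-1}$, and the cycle has reward at most $R_{n-1}+2$. If $p>1$, stage 0 contributes $\mathsf P_0$, which has a toll. By (3), no closing switch is improving. Only internal switches need to be compared.

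### B.2 Executing the instructions

Compare the old and new paths from the switching state to the live root. By (1), an internal switch satisfies

$$\bigl|A-(\text{old total toll}-\text{new total toll})\bigr|\le2NW.\tag{11}$$

Define its *saving* as the decrease in the tolls paid at exits alone. The other tolls on a simple path sum to at most $N\Lambda$, so $A$ is within $E$ of the saving. A switch without positive saving therefore has score at most $NE$.

Put $B=B_p$ and $G=B_p-B_i\ge(1-1/\rho)B$. We have

$$NE<B-E,\qquad(3/2)^\theta(G-E)>B+E,\qquad\Bigl(1+\frac1{2N}\Bigr)^\theta(G-E)>G+E.\tag{12}$$

The first two inequalities follow from $B\ge20NE\rho$ and the choice of $\rho$. The third follows from $(1+\frac1{2N})^\theta\ge1+\frac\theta{4N}$ and $G\ge10NE/\theta$.

A gate that no state currently enters has $\lambda=1$. Because of the feeders, every switch at a ring state has $\lambda\ge1+\gamma\ge3/2$.

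**Switch (a).** In a quiet policy, every working ring state pays exit toll $B$. An exit to an away gate, or the root's exit, has toll at least $B$. An exit to a home gate leads back into the working ring. Thus the only switches with positive saving send a working gate away or a live gate home. All have saving $B$ and $\lambda=1$, so by (12) the rule selects one of them.

At the start of the round, (11) gives advantage at least $B_0+U-2NW$ for sending a live gate home. It gives at most $B_0-U+2NW$ for sending a working gate away. All live gates therefore go home first. They have no switch with positive saving afterward.

All working gates at home pay the same total toll, namely that of $z$. After going away, $g_{i'}$ pays $i'U$ if its instruction is active and $i'U+\Lambda$ otherwise. Since $\Lambda>LU$ and $U>4NW$, equation (11) shows that the rule selects the first active gate still at home. This is $g_i$.

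**Switch (b).** The exit of $v_i$ is now the only switch at a ring state with positive saving. Its saving is $G$. Gate switches have score at most $B+E$, here and throughout the rest of the execution. By the second inequality in (12), the rule selects this exit.

Call a working ring state *high* if it now reaches $v_i$, and *low* otherwise. High states pay exit toll $B_i$. Low states reach $v_p$ and pay $B$.

**Switches (c).** Suppose that the branch of $v_i$, in stage $k$, is not selected. The high states are then an initial segment of that branch and possibly $h_k$. In particular, the root is low, so exits to home gates save nothing. The only switch at a ring state with positive saving turns the last fork that does not yet lead toward the branch. It saves $G$ and is selected by (12). After at most two such switches, the branch is selected.

**Switch (d).** The ring successor of $v_p$ is now high, so returning $v_p$ to its ring edge saves $G$. After any internal switch, a working ring state still pays exit toll at least $B_i$. Hence every competing switch at a ring state with positive saving is at a low state $s\ne v_p$ and saves at most $G$.

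Every state that reaches $s$ also reaches $v_p$, while $v_p$ does not reach $s$. Therefore

$$\varphi(v_p)\ge\gamma^N\varphi(s)+1\ge\Bigl(1+\frac1{2N}\Bigr)\varphi(s).$$

By (12), the switch at $v_p$ beats these switches and all gate switches. This completes the execution.

### B.3 Completing the proof of Lemma 5

Instruction $L$ is always active, so the run reaches a policy that is quiet at $L$. For $k\ge1$, if $I_k\cap X_n=\emptyset$, the only instruction executed in stage $k$ names $\mathsf O_k$. Otherwise the last two name $\mathsf P_k$ and $\mathsf Z_k$. In stage 0, the last instruction names $\mathsf O_0$. By (4), the working ring holds $X_{n+1}$.

Returning $v_L$ to its ring edge closes a cycle of reward $R_{n+1}+2$. The only other toll-free cycle that can be closed in the working ring uses $\mathsf Z_0$ and has reward $R_{n+1}<R_n+2$. By (3), the switch at $v_L$ has advantage $1+o(1)$ and step length at least $1/(\ell\varepsilon)$. All other improving switches are internal and have bounded scores. For $\varepsilon\le2^{-cN}$, the rule therefore selects the switch at $v_L$.

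There are now two cycles, no exit is in use, and no closing switch is improving. The improving crossing switches are gate switches and the exit of the old live root. By (1), each has advantage $(1/\ell+o(1))/\varepsilon$. The gates have $\lambda=1$ and the root has $\lambda\ge3/2$, while internal scores remain bounded. The rule therefore selects the root's exit.

The old live ring now holds $X_n$, uses only the exit at its root, and has all its gates at home. The other ring holds $X_{n+1}$ and uses no exit. This policy starts round $n+1$. ∎
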